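# The Optimal Tradeoff Between Rounds and Proximal Calls in Network Resource Allocation with Nonsmooth Utility Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the network utility maximization (NUM) problem, each source has a private, possibly nonsmooth, concave utility function of its own rate. We determine how accurately the problem can be solved in $r$ communication rounds when each source evaluates its proximity operator at most $N$ times. We consider deterministic protocols with a provider that knows the routes and capacities, and we measure the loss of utility relative to the prior uncertainty in the marginal utilities. For all $r\ge1$ and $B:=N/r\ge2$, the optimal worst-case loss over all networks is $(\log B)^{2r-2}/B^{2r}$, up to a factor $\kappa^r$ with $\kappa$ an absolute constant. The upper bound is attained by a graded proximal algorithm. The lower bound holds even if function values and subgradients are also available. It uses very large networks that include auxiliary sources with known linear utilities. The logarithms are caused by the number of sources: they disappear when $r$ and the number of private utility functions are fixed.**

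***Index Terms*—Lower bound, network utility maximization, nonsmooth utility function, oracle complexity, proximity operator, round complexity.**

## I. Introduction

The *network utility maximization* (NUM) problem [2], [3] asks for source rates that maximize the total utility without overloading any link. A utility function is known only to its source, and it has kinks when, for example, the source gains nothing from rates above its demand. An algorithm must therefore question the sources repeatedly. This has two costs: the number of communication rounds, and the number of times a source evaluates its private function.

Iiduka [1] proposed projected proximal and subgradient algorithms for this problem. In one iteration, each source makes one proximal or subgradient evaluation and communicates once. Under an additional condition on the iterates, the utility error after $k$ iterations is $\mathcal O(1/k)$ [1, Theorems III.1 and III.2]. The flow control algorithm of Yu and Neely [4] has the same rate. Iiduka contrasts these algorithms with methods such as [5], which rely on a *network provider* that knows all the capacities.

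Faster methods are known when the constraints are available in one place. Successive piecewise linear approximation [6], [7] is a classical approach. The scaling algorithm of Hochbaum and Shanthikumar [8] needs logarithmically many phases, each with a cost depending on the dimension and the subdeterminants of the constraint matrix. Dong et al. [9] and Ghadiri et al. [10] bound the total number of subgradient evaluations by a nearly linear function of the problem size, using sequential queries. For a single round, the sandwich algorithm [11] gives error $\mathcal O(N^{-2})$ from $N$ evaluations per function. To our knowledge, the optimal error for two or more rounds has not been determined.

The main objective of this paper is to find the limit that the two costs impose on every deterministic algorithm, with or without a provider. We make three contributions.

First, we prove that the error after $r$ rounds and $N=rB$ evaluations per source is at least $\kappa_1^r(\log B)^{2r-2}B^{-2r}$ in the worst case (Theorem III.2). The error is measured relative to the prior uncertainty defined in (2) below. The factor $B^{-2r}$ is what repeated one-dimensional search suggests. The factor $(\log B)^{2r-2}$ arises because a network can concentrate the small errors of many sources on a few others, which then do not know at what scale to search.

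Second, we give an algorithm that attains this bound on every network, up to the value of the constant (Theorem III.1). Hence the number of evaluations per source needed for relative error $\varepsilon$ in $r\le\log(1/\varepsilon)$ rounds is, for small $\varepsilon$,
$$\Theta\!\left(r\,\varepsilon^{-1/(2r)}\Big(\frac{\log(1/\varepsilon)}{r}\Big)^{1-1/r}\right),$$
with absolute implied constants (Corollary III.1).

Third, we show that the logarithms are absent when the numbers of rounds and private sources are fixed (Proposition III.1).

Section II formulates the problem. Section III presents the algorithm, states the results, and compares them with earlier work. Section IV constructs the worst-case networks, and Section V concludes. The proofs are in the appendices.

### A. Notation and Definitions

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\log$ has base two. The metric projection onto a closed convex set $X$ is $P_X$. For a convex $f\colon\mathbb R\to\mathbb R$, the subdifferential is $\partial f$, and $\mathrm{Prox}_f(v)$ is the minimizer of $f(\cdot)+\frac12(\cdot-v)^2$.

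## II. System Model and Problem Formulation

### A. Capacity Constraints

As in [1], a network has finite sets $\mathcal S$ of sources and $\mathcal L$ of links. Link $l$ has capacity $c_l\ge0$ and is used by the sources in $\mathcal S(l)\subset\mathcal S$. Source $s$ has a rate $x_s\in I_s:=[0,M_s]$, where $M_s>0$. The constraint set is
$$C:=\Big\{\boldsymbol x\in\prod_{s\in\mathcal S}I_s\colon\ \sum_{s\in\mathcal S(l)}x_s\le c_l\ \ (l\in\mathcal L)\Big\}.\tag{1}$$

**Assumption II.1** *The data defining $C$ are public.*

Making these data public only strengthens a lower bound.

### B. Utility Function

**Assumption II.2** *Source $s$ has a private concave utility function $u_s\colon I_s\to\mathbb R$. There are public numbers $p_s^-\le p_s^+$ such that all difference quotients of $f_s:=-u_s$ lie in $[p_s^-,p_s^+]$.*

Such utility functions are called *admissible*. They include the logarithmic and capped linear utilities in [1, (4), (5)]. We extend $f_s$ to a convex function on $\mathbb R$, with slope $p_s^-$ to the left of $I_s$ and slope $p_s^+$ to the right. The *prior uncertainty* is
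$$A:=\sum_{s\in\mathcal S}A_s,\qquad A_s:=M_s(p_s^+-p_s^-).\tag{2}$$
We call source $s$ *private* if $A_s>0$. If each $u_s$ is known only to be $G_s$-Lipschitz, then $A=2\sum_sG_sM_s$. Adding a known linear function to $u_s$ changes neither $A$ nor the information that $u_s$ contains.

### C. NUM Problem

**Problem II.1** *Under Assumptions II.1 and II.2, maximize $U(\boldsymbol x):=\sum_{s\in\mathcal S}u_s(x_s)$ subject to $\boldsymbol x\in C$.*

The optimal value is denoted by $U^\star$.

## III. Optimal Algorithm and Lower Bound

### A. Assumptions

In a *call*, source $s$ chooses $\alpha\ge0$ and $v\in\mathbb R$ and obtains
$$\xi:=P_{I_s}(\mathrm{Prox}_{\alpha f_s}(v)),\qquad f_s(\xi),\qquad\partial f_s(\xi).$$
We say that the call *touches* $\xi$. This point is the minimizer of $\alpha f_s+\frac12(\cdot-v)^2$ over $I_s$. Taking $\alpha=0$ gives an ordinary value and subgradient evaluation.

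**Assumption III.1** *An $(r,N)$-protocol is a deterministic procedure with the following properties.*

(i) *It has $r$ rounds and accesses the utility functions only through calls.*

(ii) *A call of source $s$ may depend on the public data, on all answers from earlier rounds, and on the answers that $s$ has already obtained in the current round.*

(iii) *Each source makes at most $N$ calls in total.*

(iv) *After round $r$, a provider that sees all answers outputs a point $\hat{\boldsymbol x}\in C$.*

Message lengths and other computations are not counted. Let $E(r,N)$ be the infimum of all $\varepsilon$ such that, for every choice of the public data, some $(r,N)$-protocol guarantees $U^\star-U(\hat{\boldsymbol x})\le\varepsilon A$ for all admissible utility functions. Define $E_{S_0}(r,N)$ in the same way for networks with at most $S_0$ private sources.

### B. Graded Proximal Algorithm

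We describe source $s$ by its monotone curve, as in Minty's theory of networks [12]:
$$\Gamma_s:=\{(x,p)\colon x\in I_s,\ p\in\partial f_s(x)\}.$$
The curve is continuous and totally ordered, and it runs from $(0,p_s^-)$ to $(M_s,p_s^+)$. The *area* of the arc $v$ from $(x,p)$ to $(x',p')$ is that of its bounding rectangle,
$$a(v):=(x'-x)(p'-p).$$

An arc of positive area can be *split* with one call. Take $\alpha:=(x'-x)/(p'-p)$ and evaluate the proximity operator at $x'+\alpha p$. The answer $\xi$, together with $\pi:=(x'+\alpha p-\xi)/\alpha$, is the point at which the arc crosses the descending diagonal of its rectangle. If $\xi=x+\vartheta(x'-x)$, then both resulting arcs have area
$$\vartheta(1-\vartheta)\,a(v)\le a(v)/4.\tag{3}$$

Repeated splitting defines a binary tree with root $\Gamma_s$. Its elements are called *nodes*, and the leaves of the part explored so far are called *cells*. Two nodes *overlap* if one contains the other, and then we set $\mathrm{sep}(v,w):=0$. Otherwise one precedes the other, and $\mathrm{sep}(v,w)$ is the area of the arc between them.

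After each round, the provider performs the following *surrogate step*. It replaces each cell by its chord. The resulting polygonal line is the curve of a convex function $\tilde f_s$, extended to $\mathbb R$ in the same way as $f_s$. The provider finds a minimizer $\boldsymbol x(t)$ of $\sum_s\tilde f_s$ over $C$ and subgradients $p_s(t)\in\partial\tilde f_s(x_s(t))$ satisfying the optimality condition
$$\langle\boldsymbol p(t),\boldsymbol x-\boldsymbol x(t)\rangle\ge0\qquad(\boldsymbol x\in C).\tag{4}$$
It then selects a cell $R_s(t)$ whose chord contains $(x_s(t),p_s(t))$.

---

**Algorithm 1** Graded proximal algorithm

**Require:** integers $r,h,\ell\ge1$; $\eta:=2^{-\ell}$

1: Each source $s$ splits every cell of area greater than $\tau_s(1):=4^{-h}A_s$, until none remains.

2: The surrogate step gives $\boldsymbol x(1)$ and $R_s(1)$ $(s\in\mathcal S)$.

3: **for** $t=2$ to $r$ **do**

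4: Each source $s$ splits every cell $v$ with
$$a(v)>\eta^2\max\{\tau_s(t-1),\ \mathrm{sep}(v,R_s(t-1))\},$$
until none remains.

5: The surrogate step gives $\boldsymbol x(t)$ and $R_s(t)$ $(s\in\mathcal S)$.

6: $\tau_s(t):=\eta^2\big(\tau_s(t-1)+\mathrm{sep}(R_s(t),R_s(t-1))\big)$

7: **end for**

8: **return** $\boldsymbol x(r)$

---

Step 4 makes the cells fine near the previous solution and gradually coarser away from it. The algorithm uses only the point $\xi$ from each call. The following theorem is proved in Appendix A.

**Theorem III.1** *Under Assumptions II.1 and II.2, Algorithm 1 uses $r$ rounds and has the following properties.*

(i) $U^\star-U(\boldsymbol x(r))\le4^{-h}(2\cdot4^{-\ell})^{r-1}A$.

(ii) *Each source makes at most $2^h+40(r-1)\ell\,2^\ell$ calls.*

Neither the factor multiplying $A$ nor the number of calls depends on the network. The bound in (ii) holds for every source, but the calls need not be spread evenly over the rounds.

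### C. Lower Bound

The next theorem is proved in Appendix B.

**Theorem III.2** *There is an absolute constant $\kappa_1>0$ with the following property. Let $r\ge1$, $N\ge2r$, and $B:=N/r$. Then there are public data with $A>0$ for which every $(r,N)$-protocol has*
$$U^\star-U(\hat{\boldsymbol x})\ge\kappa_1^{\,r}\,\frac{(\log B)^{2r-2}}{B^{2r}}\,A$$
*for some admissible utility functions. The private sources can be taken to have strongly concave utilities with Lipschitz derivatives on $I_s$. The other sources have known linear utilities.*

Thus kinks in the utility functions do not affect the order of the optimal error. The following two statements are proved in Appendix C.

**Proposition III.1**

(i) *For all $r,N\ge1$, a network with two sources and one link gives*
$$E_2(r,N)\ge\frac1{6400}\Big(20+\frac{40N}r\Big)^{-2r}\quad\text{and}\quad E_2(r,N)\ge\frac{40^{-4N}}{6400}.$$

(ii) *For fixed $r\ge1$ and $S_0\ge2$, we have $E_{S_0}(r,N)=\Theta(N^{-2r})$ as $N\to\infty$.*

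**Corollary III.1** *There are absolute constants $\kappa_1,\kappa_2,\varepsilon_0>0$ such that the following hold.*

(i) *For all $r\ge1$ and $B=N/r\ge2$,*
$$\kappa_1^{\,r}\,\frac{(\log B)^{2r-2}}{B^{2r}}\le E(r,N)\le\kappa_2^{\,r}\,\frac{(\log B)^{2r-2}}{B^{2r}}.$$

(ii) *Let $0<\varepsilon\le\varepsilon_0$ and $\lambda:=\log(1/\varepsilon)$. The least $N$ with $E(r,N)\le\varepsilon$ is*
$$\Theta\big(r\,\varepsilon^{-1/(2r)}(\lambda/r)^{1-1/r}\big)\ \text{ if }r\le\lambda,\qquad\Theta(\lambda)\ \text{ if }r\ge\lambda,$$
*with absolute implied constants.*

For example, one round requires $\Theta(\varepsilon^{-1/2})$ calls per source, and two rounds require $\Theta(\varepsilon^{-1/4}\sqrt{\log(1/\varepsilon)})$.

### D. Existing Algorithms and Lower Bounds

For the utilities considered here, $k$ iterations of either algorithm in [1], or of the algorithm in [4], form a $(k,k)$-protocol once the output is projected onto $C$. Corollary III.1 shows that the best error with these resources is $2^{-\Theta(k)}$. The $\mathcal O(1/k)$ rates are therefore not forced by the number of evaluations. Algorithm 1 achieves the improvement by using a provider, so it does not keep the capacities private as [1] intends. The lower bounds also apply to deterministic decentralized algorithms, since a provider can simulate their messages.

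For a sum of convex Lipschitz functions of total effective dimension $m$, Dong et al. [9, Theorems 1.2 and 1.3] prove that $\mathcal O(m\log(m/\varepsilon))$ subgradient evaluations suffice in total and that $\Omega(m\log(1/\varepsilon))$ are necessary. Ghadiri et al. [10, Theorem 1.14] extend the upper bound to weighted totals. These results allow multivariate terms and normalize $\varepsilon$ differently. They do not give a tradeoff between evaluations and rounds.

Lower bounds on rounds for general nonsmooth convex optimization [13]–[15] hide information in the directions of a high-dimensional function. Here every private function has one variable, and all high-dimensional structure is public. Our proof uses the resisting-oracle method of Nemirovski and Yudin [16] and the pointer-chasing idea of communication complexity [17]. The additional ingredient is the concentration of errors across scales, described next.

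## IV. Worst-Case Networks

In each round, some sources, the *pointers*, reveal where the solution lies for other sources, the *targets*. The targets learn this only after making their calls for that round. The solution may move many targets by a short distance or a few targets by a long distance, with the same total squared displacement. A target must therefore divide its calls among about $\log B$ scales.

### A. Hidden Perturbations

Let $\psi$ be the even function that interpolates linearly between
$$\psi(0)=\psi(1)=1,\qquad\psi(3)=\psi(7/2)=-1,\qquad\psi(u)=0\ \ (u\ge9/2).$$
It is $1$-Lipschitz and has integral zero. For $|b|\le\rho/2$, define the *bump*
$$h_{y,\rho,b}(x):=-b\int_{-\infty}^x\psi\Big(\frac{u-y}\rho\Big)\,du.$$
Its support is a compact subset of $(y-5\rho,y+5\rho)$. Its derivative is $\frac12$-Lipschitz and equals $-b$ on $[y-\rho,y+\rho]$.

The answer to a call is determined by the convex function near the touched point. Hence, if a source has not touched $(y-5\rho,y+5\rho)$, adding this bump changes none of its previous answers, provided the function remains admissible.

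### B. States and Moves

Let $\bar B$ be the least power of two that is at least $\max\{N/r,256\}$. Let $J\ge2$ be the largest power of two that is at most $\frac14\log\bar B$. Put
$$J_1:=2,\qquad J_t:=J\ \ (t\ge2),\qquad\delta:=2^{-10}.$$
There are $n_0$ private sources, where $n_0$ is a large power of two. We shift their rates by $5$ so that they range over $[-5,32]$.

A *state* $(P,y,\rho)$ consists of a set $P$ of $n$ private sources, a center $y$, and a radius $\rho$. Its *energy* is $e:=n\rho^2$. The initial state contains all private sources and has $y=0$ and $\rho=1$.

At stage $t\in\{1,\dots,r\}$, the first half $Q$ of $P$, in index order, consists of the pointers. The second half $T$ consists of the targets. The *bands* of this stage are
$$Y_j:=(y+2^j\rho,\ y+2^{j+1}\rho]\qquad(J_t<j\le2J_t),$$
and $W_t$ denotes their union. A *move* consists of the following choices:

1. a resolution $i\in\{0,\dots,r\}$ and a band $Y_j$;
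2. one of the $q:=2^{i+1}\bar B/J_t$ equal open *slots* into which the left half of $Y_j$ is divided;
3. a set $P'\subset T$ with $|P'|=\delta\,2^{-i}4^{-j}n$.

Writing the chosen slot as $(y'-5\rho',y'+5\rho')$ gives the next state $(P',y',\rho')$. Its radius and energy are
$$\rho'=\frac{2^{j-i}J_t}{40\bar B}\,\rho,\qquad e'=\delta\,8^{-i}\Big(\frac{J_t}{40\bar B}\Big)^2e.\tag{5}$$
Since $4^JJ\le\bar B$, we have $2^{2J+1}\rho'\le2^{j-1}\rho$. Therefore
$$W_{t+1}\subset Y_j\subset W_t\subset(0,32].\tag{6}$$

We take $n_0$ so large that every reachable state has an even size $n\ge20\ln(2^{r+2}\bar B)$. The number of moves from a state is then at most
$$2^{r+2}\bar B\cdot\exp\big(\delta n(1+9\ln2)\big)\le\exp(n/16).$$
By the Gilbert–Varshamov argument, $\{\pm1\}^Q$ contains at least $\exp(n/16)$ words at pairwise Hamming distance at least $n/8$. Indeed, Hoeffding's inequality shows that a ball of radius $n/8$ covers at most a fraction $\exp(-n/16)$ of this cube, so the words can be chosen greedily. For each stage and state, fix an assignment of distinct such codewords to the moves.

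### C. Instances

An *instance* $\theta$ is a sequence of $r$ moves followed by a sign $\sigma\in\{\pm1\}$. The set $\Theta$ of instances is finite. For a private source $s$, let $y_s$ and $\rho_s$ be the center and radius of the last state that contains $s$. Define $b_s$ as follows.

- If $s$ is a pointer at some stage, $b_s$ is $\rho_s/2$ times its sign in the codeword of the move made at that stage.
- If $s$ belongs to the final state, $b_s:=\sigma\rho_s/2$.
- Otherwise, $b_s:=0$.

Set
$$f_s^\theta(x):=\tfrac12x^2+h_{y_s,\rho_s,b_s}(x).$$
This function is $\frac12$-strongly convex, and its derivative on $[-5,32]$ takes values in $[-5,32]$. Define also
$$\boldsymbol x^\theta:=\boldsymbol y+\tfrac12\boldsymbol b,\qquad g_\theta:=\tfrac18\|\boldsymbol b\|^2-\tfrac12\|\boldsymbol y\|^2-\tfrac12\langle\boldsymbol y,\boldsymbol b\rangle.$$
The problem associated with $\theta$ is
$$\text{minimize }\ \sum_sf_s^\theta(x_s)+\sum_{\omega\in\Theta}\mu_\omega g_\omega\quad\text{subject to }\ \boldsymbol x=\sum_{\omega\in\Theta}\mu_\omega\boldsymbol x^\omega,\ \ \sum_{\omega\in\Theta}\mu_\omega=1,\ \ \boldsymbol\mu\ge\boldsymbol0.\tag{7}$$
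Only the functions $f_s^\theta$ depend on $\theta$, and all other data are rational. Appendix B shows that $\boldsymbol x^\theta$ solves (7) and that (7) can be realized as a NUM problem.

## V. Conclusion

For deterministic protocols and scalar concave utilities, we determined the number of proximal calls per source needed to solve the NUM problem, up to an absolute factor, for every number of rounds. After the first round, an optimal protocol with $B$ calls per round on average reduces its worst-case error bound by a factor of order $(\log B/B)^2$ per round, in geometric mean. The lower bound uses very large networks and the normalization (2). We do not know whether the logarithms persist for randomized protocols or for restricted network topologies.

## Appendix A: Proof of Theorem III.1

**Lemma A.1** *Whatever cells the sources split, the surrogate steps satisfy*
$$U^\star-U(\boldsymbol x(t))\le\sum_sa(R_s(t)),\tag{8}$$
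$$\sum_s\mathrm{sep}(R_s(t),R_s(t-1))\le\sum_sa(R_s(t-1))\qquad(t\ge2).\tag{9}$$

*Proof:* Let $(x,p)$ lie in the rectangle of an arc $R$ of $\Gamma_s$. Almost everywhere, $f_s'\le p$ to the left of the rectangle and $f_s'\ge p$ to its right. Within its width, $|f_s'-p|$ is at most its height. Hence, for all $z\in I_s$,
$$f_s(x)-f_s(z)-p(x-z)=\int_z^x(f_s'-p)\le a(R).$$
Apply this with $(x,p)=(x_s(t),p_s(t))$, taking $z$ to be the $s$th coordinate of a solution. Summing over $s$ and using (4) gives (8).

Condition (4) at times $t$ and $t-1$ gives
$$\sum_s\big(p_s(t)-p_s(t-1)\big)\big(x_s(t)-x_s(t-1)\big)\le0.$$
If $R_s(t)\subset R_s(t-1)$, the $s$th term is at least $-a(R_s(t-1))$ and the separation is zero. Otherwise the two cells do not overlap, and the term is at least their separation. This proves (9). □

*Proof of Theorem III.1(i):* The splitting rules give $a(R_s(t))\le\tau_s(t)$ for all $t$. By (9) and Step 6,
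$$\sum_s\tau_s(t)\le2\eta^2\sum_s\tau_s(t-1).$$
Now use $\sum_s\tau_s(1)=4^{-h}A$ and (8). □

*Proof of Theorem III.1(ii):* Fix a source with $A_s>0$ and write $R_t,\tau_t$ for $R_s(t),\tau_s(t)$. By (3), round 1 splits only nodes of depth less than $h$, so it uses fewer than $2^h$ calls. It splits every node of area greater than $\tau_1$.

For $i\in\mathbb Z$, let $\mathcal N_i$ be the set of nodes with $4^i<a(v)\le4^{i+1}$. We call $i$ their *level*. By (3), distinct nodes of one level do not overlap. If $k$ of them lie in an arc of area $D$, then the Cauchy–Schwarz inequality, applied to their widths and heights, gives
$$k\,2^i\le\sqrt D.\tag{10}$$

Only levels with $4^i<\tau_1$ matter after round 1. In round $t\ge2$, call such a level *low* if $4^{i+1}\le\eta^2\tau_{t-1}$, *far* if $4^i\ge\tau_{t-1}/\eta^2$, and *near* otherwise. No node of a low level is split, and at most $2\ell+1$ levels are near. Put $m:=2/\eta$.

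*Near levels.* If $v\in\mathcal N_i$ is split in round $t$, then $\mathrm{sep}(v,R_{t-1})<4^{i+1}/\eta^2$. By (10),
$$\text{fewer than $m$ nodes of $\mathcal N_i$ lie between $v$ and $R_{t-1}$.}\tag{11}$$
This holds for far levels as well. For a level that is not low, $a(R_{t-1})\le\tau_{t-1}<4^{i+1}/\eta^2$, so at most $m$ nodes of $\mathcal N_i$ overlap $R_{t-1}$. Each near level thus accounts for at most $3m$ calls in a round. The total for near levels is at most $3m(2\ell+1)(r-1)$.

*Far levels.* A *run* is a level $i$ together with a maximal interval of consecutive rounds in which it is far. No level is far in round 2. If a run starts in round $t$, then
$$4^i\ge\tau_{t-1}/\eta^2\ge\tau_{t-2},$$
so level $i$ is near in round $t-1$. Hence there are at most $(2\ell+1)(r-1)$ runs.

The *anchors* of a run are the nodes $R_{t-1}$ for the rounds $t$ in the run. Each anchor has area at most $4^i$. By Step 6, consecutive anchors satisfy
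$$\mathrm{sep}(R_{t-1},R_t)\le\tau_t/\eta^2\le4^i.\tag{12}$$
In particular, every anchor precedes, follows, or is contained in any given node of $\mathcal N_i$. Call $v\in\mathcal N_i$ *crossed* if one anchor of the run precedes $v$ and another follows it.

Suppose that $v\in\mathcal N_i$ is split during the run and that no anchor precedes it. Let $R$ be an anchor with the leftmost left endpoint. By (11), either $v$ contains $R$, or $v$ is one of the last $m$ nodes of $\mathcal N_i$ before $R$. The case in which no anchor follows $v$ is symmetric. Each run therefore splits at most $2(m+1)\le3m$ nodes that are not crossed.

It remains to count the crossed nodes over all runs. At most $r-1$ nodes have the property that each of their two children contains one of $R_1,\dots,R_r$, because these are branching nodes of a union of $r$ paths from the root.

Any other crossed node $v\in\mathcal N_i$ has a child $w$ containing no $R_t$. No anchor of its run contains $v$, so no anchor overlaps $w$. Thus two consecutive anchors $R_{t-1},R_t$ lie on opposite sides of $w$. By (12),
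$$a(w)\le\mathrm{sep}(R_{t-1},R_t)<a(v).$$
The second inequality shows that $v$ does not lie between these anchors, so $v$ contains one of them. By (3), both children of $v$ have area $a(w)$. Hence $v$ is the last node whose area exceeds $\mathrm{sep}(R_{t-1},R_t)$ on the path from the root to $R_{t-1}$ or to $R_t$. There are at most two such nodes for each $t$. The number of crossed nodes is therefore at most $3(r-1)$.

Altogether, the number of calls is at most
$$2^h+(r-1)\big(6m(2\ell+1)+3\big)\le2^h+40(r-1)\ell\,2^\ell.\qquad\square$$

## Appendix B: Proof of Theorem III.2

The first lemma verifies a convex interpolation condition, in the sense of cyclic monotonicity [18, Section 24].

**Lemma B.1** *For every $\theta\in\Theta$, the point $\boldsymbol x^\theta$, with $\mu_\theta=1$, solves (7). Every feasible $(\boldsymbol x,\boldsymbol\mu)$ has objective value at least $\frac14\|\boldsymbol x-\boldsymbol x^\theta\|^2$ above the minimum.*

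*Proof:* Let $(\boldsymbol y,\boldsymbol b)$ belong to $\theta$ and $(\tilde{\boldsymbol y},\tilde{\boldsymbol b})$ to another instance $\omega$. Write $\Delta\boldsymbol y:=\tilde{\boldsymbol y}-\boldsymbol y$ and $\Delta\boldsymbol b:=\tilde{\boldsymbol b}-\boldsymbol b$. Since $|x_s^\theta-y_s|\le\rho_s/4$, the gradient of $\sum_sf_s^\theta$ at $\boldsymbol x^\theta$ is $\boldsymbol p^\theta:=\boldsymbol y-\frac12\boldsymbol b$. Expansion gives
$$g_\omega-g_\theta+\langle\boldsymbol p^\theta,\boldsymbol x^\omega-\boldsymbol x^\theta\rangle=\tfrac18\|\Delta\boldsymbol b\|^2-\tfrac12\|\Delta\boldsymbol y\|^2-\tfrac12\langle\boldsymbol b+\tilde{\boldsymbol b},\Delta\boldsymbol y\rangle.\tag{13}$$
We claim that this is nonnegative. If the two instances have the same moves, then $\Delta\boldsymbol y=\boldsymbol0$ and the claim is clear.

Otherwise, consider the first stage at which the moves differ, with common state $(P,y,\rho)$ and energy $e$. The two codewords differ on at least $n/8$ pointers. Hence $\|\Delta\boldsymbol b\|^2\ge e/8$.

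The vector $\Delta\boldsymbol y$ is supported on the targets $T$ of this stage. Consider the move of $\theta$, with band $Y_j$ and set $P'$. On $T\setminus P'$, we have $y_s=y$ and $b_s=0$. On $P'$, all slots from this stage onward lie in $Y_j$ by (6), so $|y_s-y|$ and $|b_s|$ are at most $2^{j+1}\rho$. Since $|P'|\le\delta4^{-j}n$,
$$\sum_{s\in T}(y_s-y)^2\le4\delta e,\qquad\sum_{s\in T}b_s^2\le4\delta e.$$
The same bounds hold for $\omega$. Thus $\|\Delta\boldsymbol y\|$ and the norm of $\boldsymbol b+\tilde{\boldsymbol b}$ restricted to $T$ are at most $4\sqrt{\delta e}$. The right-hand side of (13) is therefore at least $e/64-16\delta e=0$.

Averaging (13) with weights $\mu_\omega$ gives
$$\sum_\omega\mu_\omega g_\omega\ge g_\theta-\langle\boldsymbol p^\theta,\boldsymbol x-\boldsymbol x^\theta\rangle.$$
Adding the $\frac12$-strong convexity inequality for $\sum_sf_s^\theta$ at $\boldsymbol x^\theta$ completes the proof. □

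The next lemma combines a standard reduction to zero-one systems (see, e.g., Itai [19]) with an exact penalty.

**Lemma B.2** *There are public data, independent of $\theta$, with $A=37^2n_0$ and the following properties. Each private source has utility $-f_s^\theta$, up to the shift of rates and a known linear term. All other sources have known linear utilities. Every $\hat{\boldsymbol x}\in C$ determines, independently of $\theta$, a feasible point of (7) whose objective error is at most $U^\star-U(\hat{\boldsymbol x})$.*

*Proof:* Use the variables $x_s+5\in[0,37]$ and $\mu_\omega\in[0,1]$. Denote them collectively by $z_k\in[0,M_k]$. After clearing denominators, the constraints of (7) are equations with integer coefficients.

For each $k$, introduce a variable $\bar z_k$ and the equation $z_k+\bar z_k=M_k$. Then rewrite each original equation as follows, where $d$ is a positive integer.

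- Replace a term $dz_k$ by a sum of $d$ new variables $w$, each with its own equation $w+\bar z_k=M_k$.
- Replace a term $-dz_k$ by a sum of $d$ new variables $w$, each with its own equation $w+z_k=M_k$, and add $dM_k$ to the right-hand side.

All new variables associated with $z_k$ range over $[0,M_k]$. This gives an equivalent system $H\boldsymbol\zeta=\boldsymbol c$ on a box, where $H$ has entries in $\{0,1\}$. The system is feasible, so $\boldsymbol c\ge\boldsymbol0$. Regard each variable as a source and each row as a link. Then $C$ is the set of points in the box with $H\boldsymbol\zeta\le\boldsymbol c$.

Hoffman's bound [20] gives a constant $\gamma$ such that each $\boldsymbol\zeta$ in the box is within distance $\gamma\|H\boldsymbol\zeta-\boldsymbol c\|_1$ of the set of solutions in the box. Let $\boldsymbol\zeta'$ be the nearest such solution. Let $F^\theta$ be the objective of (7), and let $G$ be a common Lipschitz constant of all $F^\theta$ on the box. Define the separable utility
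$$U(\boldsymbol\zeta):=-F^\theta(\boldsymbol\zeta)+G\gamma\,\boldsymbol1^\top H\boldsymbol\zeta.$$
For $\boldsymbol\zeta\in C$, we have $\|H\boldsymbol\zeta-\boldsymbol c\|_1=\boldsymbol1^\top(\boldsymbol c-H\boldsymbol\zeta)$, and so $U(\boldsymbol\zeta')\ge U(\boldsymbol\zeta)$. On the solution set, $U$ equals $-F^\theta$ plus a constant. This proves the claim about errors. Finally, each private source has rate and slope intervals of length $37$. □

*Proof of Theorem III.2:* Fix an $(r,N)$-protocol for the network of Lemma B.2. We choose the move of stage $t$ during round $t$ and maintain the following invariant. Before round $t$, every source in the current state $(P,y,\rho)$ has been answered according to $x^2/2$ and has not touched $(y-5\rho,y+5\rho)$. The invariant holds initially.

First run round $t$ for the targets, answering according to $x^2/2$. By Assumption III.1(ii), this does not require the answers given to other sources in round $t$. For $s\in T$, let $k_s(t)$ be the number of its calls in rounds $1,\dots,t$ that touched $W_t$. We make three selections.

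1. Assign to $s$ the least $i\ge0$ with $k_s(t)\le2^i\bar B$. Since $N\le r\bar B$, this index is at most $r$. Some value $i=i_t$ is assigned to at least a fraction $2^{-i-1}$ of the targets. Keep these targets.
2. Each remaining target has a band touched by at most $k_s(t)/J_t$ of its calls. Some band $Y_j$ has this property for at least a fraction $1/J_t$ of them. Keep these targets.
3. Each remaining target has touched at most $2^i\bar B/J_t=q/2$ slots of $Y_j$. Some slot is therefore untouched by at least half of them. Keep these targets.

At least $2^{-i-3}n/J_t\ge\delta\,2^{-i}4^{-j}n$ targets remain, and we choose $P'$ among them. This determines a move.

Now give the pointers the bumps prescribed by its codeword. The invariant shows that their earlier answers are unaffected. Run round $t$ for all sources other than the targets, using their final functions. Targets outside $P'$ keep the function $x^2/2$ permanently. The invariant holds for the new state.

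After round $r$, both choices of $\sigma$ are consistent with all answers. The two corresponding solutions differ by $\rho/2$ in each coordinate of the final state. Their squared distance is $e_r/4$, where $e_r$ is the final energy. By Lemmas B.1 and B.2, for one of the two signs,
$$U^\star-U(\hat{\boldsymbol x})\ge\frac14\cdot\frac{e_r}{16}=\frac{e_r}{64}.\tag{14}$$

To bound $e_r$, take a source $s$ in the final state. It was a selected target at every stage. Let $N_t$ be its number of calls in round $t$. By (6), the second selection, and $J_t\ge2$,
$$k_s(1)\le N_1,\qquad k_s(t+1)\le\tfrac12k_s(t)+N_{t+1}.$$
Hence $\sum_tk_s(t)\le2N\le2r\bar B$. If $i_t\ge1$, its minimality gives $i_t\le2^{i_t}<2k_s(t)/\bar B$. Thus $\sum_ti_t\le4r$, and (5) yields
$$e_r\ge n_0\,\delta^r\,8^{-4r}\Big(\frac2{40\bar B}\Big)^2\Big(\frac J{40\bar B}\Big)^{2r-2}.$$
Since $\bar B\le128B$, $J\ge\frac18\log B$, and $A=37^2n_0$, the theorem follows from (14). □

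## Appendix C: Proofs of Proposition III.1 and Corollary III.1

*Proof of Proposition III.1(i):* Take one link of capacity $10$ and two sources with rates $z_1,z_2\in[0,10]$. Let
$$u_1(z_1):=5z_1-\phi_1(z_1-5),\qquad u_2(z_2):=5z_2-\phi_2(5-z_2),$$
where each $\phi_k$ is convex on $[-5,5]$ with slopes in $[-5,5]$. Then $A=200$. Both utilities are nondecreasing, so we may assume that the output saturates the link. The problem is then to minimize $\phi_1(x)+\phi_2(x)$, where $x=z_1-5$.

Start with $\phi_1=\phi_2=x^2/2$, $y=0$, and $\rho=1$. The sources alternate as pointer and target. We maintain three properties on $(y-5\rho,y+5\rho)$ before each round: the pointer has not touched this interval, each $\phi_k'(x)-x$ is constant on it, and $\phi_1'(x)+\phi_2'(x)=2(x-y)$ on it.

In round $t$, run the target first. Suppose that $k_t$ of its calls so far have touched $(y-\rho/4,y+\rho/4)$. This interval contains a subinterval $(y'-5\rho',y'+5\rho')$ that the target has not touched, where
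$$\rho'=\frac\rho{20(k_t+1)}.$$
Add the bump $h_{y,\rho,2(y'-y)}$ to the pointer's function, run the pointer, and exchange the roles. The three properties hold for $(y',\rho')$. Each bump is added where $\phi_k'(x)-x$ is constant, so both functions remain admissible and $\frac12$-strongly convex.

The intervals are nested, and the target in round $t\ge2$ was the pointer in round $t-1$. Hence $k_t$ counts only its calls in rounds $t-1$ and $t$, and $\sum_tk_t\le2N$. By the inequality of arithmetic and geometric means, the final radius satisfies $\rho\ge(20+40N/r)^{-r}$.

Finally, add either bump $h_{y,\rho,\pm\rho/2}$ to the current pointer. The minimizers are $y\pm\rho/4$, and the objective is $1$-strongly convex. One of the two choices gives error at least $\rho^2/32$, which proves the first bound.

At most $2N$ rounds can contain a call, and the provider can simulate a round without calls. Hence $E_2(r,N)\ge E_2(2N,N)$ for every $r$, which gives the second bound. □

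*Proof of Proposition III.1(ii):* The lower bound follows from (i). For the upper bound, let $\eta=2^{-\ell}$ and $R_s(0):=\Gamma_s$. In round $t$, split every cell $v$ with
$$a(v)>\eta^{2t}A\quad\text{and}\quad\mathrm{sep}(v,R_s(t-1))\le D_t:=S_0\eta^{2t-2}A,$$
until none remains, and then perform the surrogate step. Induction and (9) give $a(R_s(t))\le\eta^{2t}A$. By (8), the final error is at most $S_0\eta^{2r}A$.

By (10), round $t$ splits at most $3(1+2^{-i}\sqrt{D_t})$ nodes of level $i$. Only levels with $\eta^{2t}A/4<4^i<A$ occur. Summing over them gives at most $12\sqrt{S_0}\,2^\ell+3(t\ell+1)$ calls. For fixed $r$ and $S_0$, we can therefore take $2^\ell$ of order $N$. □

*Proof of Corollary III.1:* The lower bound in (i) is Theorem III.2. For $B\ge80$, choose the largest $h$ and $\ell$ with $2^h\le B$ and $40\ell2^\ell\le B$. Then $2^{-h}\le2/B$ and $2^{-\ell}\le80(\log B)/B$, and Theorem III.1 gives the upper bound with $\kappa_2=12800$. For $2\le B<80$, that bound exceeds $1$, whereas (8) gives $E(r,N)\le1$ without any calls.

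For (ii), let $r\le\lambda$ and $\beta:=\varepsilon^{-1/(2r)}=2^{\lambda/(2r)}$. By (i), for $B\ge2$ the quantity $E(r,N)^{-1/(2r)}$ is within an absolute factor of $B/(\log B)^{1-1/r}$. Taking $B$ to be a sufficiently large constant multiple of $\beta(\lambda/r)^{1-1/r}$ gives $\log B=\mathcal O(\lambda/r)$ and $E(r,N)\le\varepsilon$.

Conversely, suppose that $E(r,N)\le\varepsilon$. If $N\ge2r$, then $B=\Omega(\beta)$ and $B\ge2$, so $\log B=\Omega(\lambda/r)$. Applying (i) again gives $B=\Omega(\beta(\lambda/r)^{1-1/r})$. If $N<2r$, then $E(r,2r)\le\varepsilon$, and (i) forces $\lambda=\mathcal O(r)$. The claimed order is then $\Theta(\lambda)$, and Proposition III.1(i) gives $N=\Omega(\lambda)$ when $\varepsilon_0$ is small enough.

For $r\ge\lambda$, the same proposition gives the lower bound, and using only $\lfloor\lambda\rfloor$ rounds gives the upper bound. □
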